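# Stable periodic synchrony of identical threshold-model neurons requires input locking or short loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when zero-lag synchrony can be exponentially stable in a network without short feedback loops. The neurons are identical and spike once per period. They are coupled by current-based synapses with constant row sum and a common delay that is not a multiple of the period. We prove (i) that stable networks with an arbitrarily long shortest loop exist if and only if a single neuron locks to the synchronous input, which never happens in balanced (zero-row-sum) networks, and (ii) that the critical loop length for large networks is the least degree of a real polynomial that vanishes at the origin and has positive real part on the master stability region. Dale's law does not change this length. For balanced adaptive exponential integrate-and-fire neurons with purely spike-based adaptation of moderate strength, fast synapses and a generic delay, the critical length is one without adaptation and grows as the square root of the adaptation time constant. We obtain the exact prefactor. Explicit stable networks without autapses show that the reported instability of balanced synchrony does not hold in general. For weights of unconstrained sign, we also characterize all wiring diagrams that admit stable balanced synchrony.

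## I. Introduction

The master stability function (MSF) [1] decides whether a given network synchronizes by testing the eigenvalues of its coupling matrix. It does not tell us which connections a network must contain for stable synchrony to be possible at all. This question is most acute when excitation and inhibition cancel, so that synchronized neurons receive no net recurrent input.

Ladenbauer *et al.* [2] extended the MSF to delay-coupled threshold-model neurons and reported that such balanced networks never synchronize stably, whatever the adaptation parameters. Their reason was that the computed MSF takes both signs near the origin. This settles the case of spectra that fill a neighborhood of the origin. If autapses are allowed, Laplacian couplings give simple exceptions. The case left open is that of structured networks without autapses whose neurons are purely excitatory or purely inhibitory (Dale's law).

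The MSF has since been developed for piecewise linear systems [3–5] and degree-heterogeneous delay networks [6]. Locking of one unit to the synchronous input is known to govern stability in the limits of many presynaptic neurons [7] and of long delay [8]. Graph-theoretic stability conditions are available for inhibitory pulse coupling [9] and symmetric Jacobians [10]. Closed walks have been used to express synchronizability [11] and to bound the spectra of undirected graphs [12].

Here we give an exact criterion for the loops that synchrony requires, valid for directed networks with weights of any sign and strength. We then evaluate it for adaptive integrate-and-fire neurons.

## II. Network model

Each of $N\ge2$ neurons has a state $\mathbf x_i\in\mathbb R^m$, which includes its synaptic input current. Between events, $\dot{\mathbf x}_i=\mathbf f(\mathbf x_i)$. Neuron $j$ spikes when $\varphi(\mathbf x_j)=0$, which causes the jumps

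$$
\mathbf x_j\to\mathbf g(\mathbf x_j)\ \text{ at once},\qquad \mathbf x_i\to\mathbf x_i+c_{ij}\mathbf e\ \text{ after a delay }\tau>0. \tag{1}
$$

The functions $\mathbf f,\mathbf g,\varphi$ are smooth. The synapses are current-based, meaning that $\mathbf f$ is affine and $\varphi$ is constant along the fixed vector $\mathbf e$.

Our main example is the adaptive exponential integrate-and-fire (aEIF) model [13] in the form used in Ref. [2]:

$$
\dot V_i=F(V_i)-w_i+I+u_i,\qquad \dot w_i=\frac{aV_i-w_i}{\tau_w},\qquad \dot u_i=-\frac{u_i}{\tau_s}, \tag{2}
$$

with $F(V)=e^V-V$. At $V_j=V_{th}$ the voltage is reset to $V_r$ and $w_j$ increases by $b$. After the delay, $u_i$ increases by $c_{ij}$. The overall coupling strength is absorbed into the weights.

The real matrix $\mathbf C=(c_{ij})$ has constant row sum $\bar c$. The network is *balanced* if $\bar c=0$, and it obeys *Dale's law* if no column contains entries of both signs. A *loop* is a directed cycle of nonzero weights, so an autapse is a loop of length one. If there is no loop of length at most $\ell$, then

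$$
\operatorname{tr}\mathbf C^k=0,\qquad k=1,\dots,\ell. \tag{3}
$$

> **Summary.** A population can stay synchronized because every neuron locks to the rhythmic input that all of them share. For the networks considered here, we show that any other mechanism needs short feedback loops, and that the response of one neuron determines how short they must be. Balanced networks have no shared input and depend entirely on loops. Slow spike-based adaptation lets them use longer ones.

## III. Master stability function and short loops

A synchronous solution is a solution of one neuron with an autapse of weight $\bar c$. We fix such a solution and assume:

**(H1)** It has period $T$ and meets the threshold once per period, transversally. The delay is not a multiple of $T$.

Let $\gamma_1=\bar c,\gamma_2,\dots,\gamma_N$ be the eigenvalues of $\mathbf C$. The Floquet multipliers of the network are the eigenvalues of the matrices $\mathbf A+\gamma_k\mathbf B$. Here $\mathbf A$ and $\mathbf B$ are real, depend only on the single-neuron problem, and $\operatorname{rank}\mathbf B\le1$ (Appendix I). Hence

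$$
\det(\mu-\mathbf A-\gamma\mathbf B)=P(\mu)-\gamma Q(\mu),\qquad \deg Q<\deg P. \tag{4}
$$

We call the network *stable* if all multipliers except one trivial multiplier $1$ lie in the open unit disc, and *unstable* if one lies outside the closed disc. These conditions imply exponential orbital stability and orbital instability, respectively, for the nonlinear system. No network is stable unless the following holds, so we assume it too:

**(H2)** The polynomial $P-\bar cQ$ has the simple root $1$, its other roots lie in the open unit disc, and $Q(1)\ne0$.

Let $\rho(\gamma)$ be the spectral radius of $\mathbf A+\gamma\mathbf B$, so that the MSF is $T^{-1}\ln\rho$. Put $R=P/Q$. By (H2), common roots of $P$ and $Q$ lie in the open unit disc. Therefore

$$
S\equiv\{\rho<1\}=\mathbb C\setminus R(\{|\mu|\ge1\}),\qquad K\equiv\{\rho\le1\}=\mathbb C\setminus R(\{|\mu|>1\}). \tag{5}
$$

The network is stable exactly when $\gamma_2,\dots,\gamma_N\in S$. Since $R$ has a pole at infinity, $K$ is compact. The set $S$ is open and symmetric under conjugation, and $\partial S\subset R(\{|\mu|=1\})$. It contains real points arbitrarily close to $\bar c$, because $Q(1)\neq0$ makes the multiplier $1$ move with nonzero speed as $\gamma$ passes through $\bar c$.

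The matrix $\mathbf A$ describes one neuron driven by the unperturbed synchronous input. We say that the neuron *locks* to this input if $\rho(0)<1$. In the balanced case $\rho(0)=1$.

**Definition.** A *certificate* is a real polynomial $p$ with $p(0)=0$ and $\operatorname{Re}p>0$ on $S$. The *critical loop length* $L$ is the least degree of a certificate, with $L=\infty$ if none exists.

**Theorem 1.** *Assume (H1) and (H2). Then $L$ is finite if and only if $\rho(0)\ge1$. In that case there is a certificate $p$, possibly of degree greater than $L$, such that every network that is not unstable satisfies*

$$
\sum_{k=1}^N|\gamma_k|^2\le\operatorname{tr}p(\mathbf C). \tag{6}
$$

*In particular, a network without loops of length at most $\deg p$ is not stable, and it is unstable unless $\mathbf C$ is nilpotent.*

*Proof.* If $\rho(0)<1$, then $0\in S$ and no certificate exists.

Let $\rho(0)\ge1$. By Eq. (5), the complement of $K$ is open and connected. We claim that it contains an open disc with $0$ on its boundary. This is clear if $\rho(0)>1$. Otherwise $R(\mu_0)=0$ for some $|\mu_0|=1$. If this zero is simple, the complement contains one side of an analytic arc through $0$. If it is multiple, the complement contains a truncated sector at $0$ with opening greater than $\pi$. The claim follows in both cases.

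Let $\gamma_*$ be the center of the disc, and set

$$
H(\gamma)=\frac{\gamma}{\gamma-\gamma_*}=-\frac{\gamma}{\gamma_*}+\frac{\gamma^2}{\gamma_*(\gamma-\gamma_*)}.
$$

On $K$ we have $|1-H|\le1$. Hence $\operatorname{Re}H\ge|H|^2/2\ge2c|\gamma|^2$ for some $c>0$.

By Runge's theorem, a function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set. Replace $1/[\gamma_*(\gamma-\gamma_*)]$ by a polynomial that approximates it within $c$ on $K$. This gives a polynomial $p$ with $p(0)=0$ and $\operatorname{Re}p\ge c|\gamma|^2$ on $K$. Averaging $p(\gamma)$ with $\overline{p(\bar\gamma)}$ makes the coefficients real. After division by $c$, summation over the eigenvalues gives Eq. (6).

If Eq. (3) holds with $\ell=\deg p$, then Eq. (6) forces all eigenvalues to vanish, and $0\notin S$. ∎

The polynomial does not depend on the size or the weights of the network. For example, suppose that $\rho(0)\ge1$ and that a sequence of networks has $\operatorname{tr}\mathbf C^k=o(N)$ for each $k$, while a positive fraction of its eigenvalues stays away from zero. Then all large networks in the sequence are unstable.

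The next theorem shows that certificates are the only obstruction.

**Theorem 2.** *Assume (H1) and (H2), and let $\ell\ge1$. The following are equivalent:*

*(a) $\ell<L$.*

*(b) For some $r<1$, there are arbitrarily large networks with row sum $\bar c$ and no loop of length at most $\ell$, all of whose nontrivial multipliers have modulus at most $r$.*

*The networks in (b) can be chosen strongly connected, obeying Dale's law, and with $\sum_j|c_{ij}|$ bounded independently of $i$ and $N$. If $\bar c=0$, every stable network has a loop of length at most $L$, and this bound is attained.*

If $p$ is a certificate of degree at most $\ell$, then Eq. (3) gives

$$
p(\bar c)+\sum_{k\ge2}\operatorname{Re}p(\gamma_k)=0.
$$

For $\bar c=0$ this excludes stability at every size. In general it bounds $N$ under the conditions of (b), because $\operatorname{Re}p$ is bounded below by a positive constant on the compact set $\{\rho\le r\}$. Thus (b) implies (a).

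The converse is an inverse eigenvalue problem, which we solve in Appendix II. Related problems have been solved for nonnegative matrices [14] and for matrices with columns of fixed sign [15]. Here the signs, the row sums and the loop lengths must be controlled together.

Theorems 1 and 2 show that **stable networks with an arbitrarily long shortest loop exist if and only if the single neuron locks to its input.**

## IV. Stability of balanced synchrony for networks of adaptive neurons

We now evaluate $L$ for balanced aEIF networks with purely spike-based adaptation. We assume

$$
a=0,\qquad V_r<0<V_{th},\qquad 0\le b\le F(V_r)-1,\qquad 0<\tau<T. \tag{7}
$$

As in Ref. [2], $I$ is adjusted to give the prescribed period $T$. Let $V(t)$ be the periodic voltage, with a spike at $t=0$. It increases strictly on $(0,T)$, and it has a limit $V_\infty(t)$ as $\tau_w\to\infty$.

Put $q=e^{-T/\tau_w}$ and $\sigma=e^{-T/\tau_s}$. In the cases treated below, the nonzero multipliers are determined by

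$$
(\mu-1)(\mu-\nu)(\mu-\sigma)=\kappa\gamma\,(\mu-q)(\mu-\sigma'). \tag{8}
$$

The constants $\kappa$, $\sigma'$ and $\nu\in(0,q]$ are given in Appendix III A. The number $\nu$ is the adaptation multiplier of an isolated neuron, known from the theory of interspike-interval correlations [16].

For $n\ge3$, let $\mathbf W$ be the $n\times n$ matrix with zero diagonal and all other entries $1/(n-1)$. For $\alpha,\beta>0$, the matrix

$$
\mathbf C_n=\begin{pmatrix}\alpha\mathbf W&-\alpha\mathbf I_n\\ \beta\mathbf I_n&-\beta\mathbf W\end{pmatrix} \tag{9}
$$

describes $n$ reciprocally connected excitatory–inhibitory pairs, with diffuse connections between neurons of the same type. It is balanced, obeys Dale's law and has no autapses.

**Theorem 3.** *Consider balanced aEIF networks satisfying Eq. (7). Conditions (H1) and (H2) hold in each of the following cases.*

*(a) If $b=0$, $V(\tau)\ne0$ and $\tau_s$ is sufficiently small, then $L=1$. No balanced network without autapses is stable.*

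*(b) Let $T=5$, $\tau=\tau_s=0.3$, $\tau_w=10$, $V_{th}=5$, $V_r=-5$ and $b=2.5$, as in Fig. 1 of Ref. [2]. There are $\alpha>\beta>0$ such that $\mathbf C_n$ is stable for every $n\ge3$. Its nontrivial multipliers are bounded away from the unit circle uniformly in $n$.*

*(c) Fix $T,\tau,V_r,V_{th}$ and $b>0$, and suppose that $V_\infty(\tau)\ne0$. Let $\tau_w\to\infty$ and $\tau_s\to0$ at arbitrary relative rates. Then $\nu\to\nu_\infty\in(0,1)$, and*

$$
L=(1+o(1))\,\frac\pi2\sqrt{\frac{\tau_w}{(1-\nu_\infty)\,T}}. \tag{10}
$$

The voltage conditions in (a) and (c) exclude one value of the delay. The proof is given in Appendix III.

Part (a) shows that, without adaptation and with fast synapses, balanced networks without autapses fail to be stable for every topology and coupling strength. Part (b) shows that adaptation changes this conclusion. The examples persist for small $a>0$, because the periodic solution can be continued and the transverse eigenvalues stay in a compact subset of $S$.

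The mechanism is geometric. In case (a), $S$ lies on one side of the imaginary axis, and the zero trace of $\mathbf C$ prevents all transverse eigenvalues from lying there. Slow adaptation bends $S$ into a crescent around the origin, with a gap of order $\sqrt{T/\tau_w}$ between its horns. Eigenvalues placed in the crescent can have vanishing power sums up to an order inversely proportional to this gap.

## V. Wiring diagrams that admit balanced synchrony

We next prescribe the possible synapses by a directed graph $G$, and allow arbitrary real weights on its edges. Dale's law is not imposed in this section. For a set $U$ of neurons, let $\operatorname{pre}(U)$ be the set of neurons, inside or outside $U$, with an edge to a member of $U$.

**Theorem 4.** *The following are equivalent:*

*(a) For some model of Sec. II satisfying (H1), there is a stable balanced network supported on $G$.*

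*(b) There is a neuron $o$ such that $|\operatorname{pre}(U)|\ge|U|+1$ for every nonempty set $U$ not containing $o$.*

*(c) For the aEIF neurons of Theorem 3(c), with $\tau_w$ sufficiently large and $\tau_s$ sufficiently small, there is a stable balanced network supported on $G$.*

Thus slowly adapting aEIF neurons can be synchronized on every diagram on which any model of this class can. The use of cycle covers follows the theory of sparse stable matrices [17]. Condition (b) is the "dragon marriage" variant of Hall's condition [18].

*Proof.* Assume (a). Zero is a simple eigenvalue of $\mathbf C$, so deleting some row $o$ leaves linearly independent rows. The rows indexed by $U$ are supported on $\operatorname{pre}(U)$ and sum to zero. They therefore lie in a space of dimension $|\operatorname{pre}(U)|-1$, which proves (b).

Assume (b). By Hall's marriage theorem, for each $i$ the rows other than $o$ can be matched along edges of $G$ to the columns other than $i$. For $i=o$, the matching partitions the remaining neurons into loops.

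Lemma 2(a) of Appendix III, with $d=1$, provides a real $\varrho\neq0$ such that $\varrho e^{i\phi}\in S$ for $\pi/N\le|\phi|\le\pi$. On each loop of length $k$, choose weights with product $-\varrho^k$. Set all other weights to zero. The spectrum then consists of a simple zero and points of $S$.

Each maximal minor of the rows other than $o$ is a nonzero polynomial in the allowed weights, because the corresponding matching exists. A small generic perturbation of these rows makes all these minors nonzero and keeps the nonzero eigenvalues in $S$. By Cramer's rule, the null vector $\mathbf v$ has no zero entry. The matrix $\operatorname{diag}(\mathbf v)^{-1}\mathbf C\operatorname{diag}(\mathbf v)$ is balanced and has the same support and spectrum. This proves (c), which implies (a). ∎

As an example, take a connected regular graph with edges in both directions. Counting edges gives $|\operatorname{pre}(U)|\ge|U|$, with equality exactly when $U$ is closed under walks of length two. Condition (b) therefore holds if and only if the graph is not bipartite. A periodic triangular lattice admits stable balanced synchrony. A periodic square lattice with even side lengths does not, for any model in the class and any weights.

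## VI. Conclusion

For the networks considered here, stable synchrony requires locking to the common input or short feedback loops. The critical loop length is determined by the MSF and is unchanged by Dale's law. In balanced aEIF networks with fast synapses, spike-based adaptation raises this length from one to arbitrarily large values.

The results concern local stability, identical neurons and a single delay. The networks in Theorem 2 are designed, and their stability margin may be small, although it does not shrink with network size. We have not obtained an analogue of Eq. (10) with subthreshold adaptation, or of Theorem 4 under Dale's law.

## Appendix I: Variational equation

This is a special case of the linearization in Ref. [2]. We derive it with an error estimate, because the order of nearly simultaneous spikes matters in some threshold models [9,19].

Observe the network once per period, shortly before the synchronous volley arrives. The state of neuron $i$ consists of $\mathbf x_i$ and the arrival times of its spikes in transit. Let $\boldsymbol\xi_i$ be its deviation from synchrony. Place the unperturbed arrival at time $0$. The arrival time $t_j$ of the spike of neuron $j$ is then one coordinate of $\boldsymbol\xi_j$.

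Define

$$
\eta_i(t)=\sum_jc_{ij}\big(1_{t>t_j}-1_{t>0}\big),\qquad \mathbf y_i=\mathbf x_i-\eta_i\mathbf e.
$$

The variable $\mathbf y_i$ receives only the unperturbed jump $\bar c\,\mathbf e$. Since $\mathbf f$ is affine along $\mathbf e$,

$$
\dot{\mathbf y}_i=\mathbf f(\mathbf y_i)+\eta_i\,D\mathbf f(\mathbf y_i)\mathbf e.
$$

The bounded function $\eta_i$ has integral $-\sum_jc_{ij}t_j$ and is supported in an interval of length $O(|\boldsymbol\xi|)$. On this interval no neuron reaches threshold, and $D\mathbf f(\mathbf y_i)\mathbf e$ equals a fixed vector up to $O(|\boldsymbol\xi|)$. The shifts of the arrival times therefore add that vector times $-\sum_jc_{ij}t_j$ to $\mathbf x_i$, with error $O(|\boldsymbol\xi|^2)$, whatever the order of the spikes.

For the rest of the period each neuron evolves independently. By transversality, its final state and its new spike time depend smoothly on its initial state. The period map is thus

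$$
\boldsymbol\xi\mapsto(\mathbf I_N\otimes\mathbf A+\mathbf C\otimes\mathbf B)\boldsymbol\xi+O(|\boldsymbol\xi|^2),\qquad\operatorname{rank}\mathbf B\le1.
$$

Triangularizing $\mathbf C$ gives the multipliers. The return map to a hyperplane transverse to the flow has such an expansion with the trivial multiplier removed. The principle of linearized stability for maps then gives the nonlinear statements of Sec. III.

## Appendix II: Construction of stable networks without short loops

We assume $\ell<L$ and construct the networks of Theorem 2. For $\bar c=0$ and $L\ge2$, taking $\ell=L-1$ also shows that the bound $L$ is attained. For $L=1$, take any balanced $2\times2$ matrix whose second eigenvalue lies in $S\cap\mathbb R$.

### A. Prescribed power sums

**Lemma 1.** *For every $\mathbf y\in\mathbb R^\ell$, there is a nonempty finite multiset of conjugate pairs in $S\setminus\mathbb R$ whose first $\ell$ power sums are $y_1,\dots,y_\ell$.*

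*Proof.* Put $\Phi(\gamma)=2\operatorname{Re}(\gamma,\dots,\gamma^\ell)$ on $S\setminus\mathbb R$. Let $\Sigma$ be the set of nonempty finite sums of values of $\Phi$. We show that $\Sigma=\mathbb R^\ell$.

A nonzero linear functional of $\Phi$ has the form $\operatorname{Re}p$, where $p$ is a nonconstant real polynomial of degree at most $\ell$ with $p(0)=0$. If it were nonnegative on $S\setminus\mathbb R$, it would be positive on $S$ by continuity and the open mapping theorem. This contradicts $\ell<L$.

The values of $\Phi$ therefore generate $\mathbb R^\ell$ as a convex cone, and finitely many of them suffice. Rounding coefficients down shows that every vector lies within a fixed distance $\Delta$ of $\Sigma\cup\{0\}$.

No such $\operatorname{Re}p$ is locally constant, so the partial derivatives of $\Phi$, taken at all points, span $\mathbb R^\ell$. Hence the map $(z_1,\dots,z_\ell)\mapsto\sum_j\Phi(z_j)$ is a submersion somewhere, and $\Sigma$ contains a ball. Adding this ball to itself repeatedly gives a ball in $\Sigma$ with radius greater than $\Delta$ and some center $\mathbf m$.

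Given $\mathbf y$, choose $\mathbf s\in\Sigma\cup\{0\}$ within $\Delta$ of $\mathbf y-\mathbf m$. Then $\mathbf y-\mathbf s\in\Sigma$, and so $\mathbf y\in\Sigma$. ∎

We use two elementary facts below.

- If all loops of an $n$-neuron network pass through one neuron, its characteristic polynomial is $\gamma^n-\sum_ka_k\gamma^{n-k}$. Here $a_k$ is the sum of the weight products of the loops of length $k$.
- If $\mathbf C\mathbf v=\bar c\,\mathbf v$ with $\mathbf v>0$, conjugation by $\operatorname{diag}(\mathbf v)$ produces row sum $\bar c$. It preserves signs, loops and eigenvalues.

### B. A module obeying Dale's law

Apply Lemma 1 with $\mathbf y=0$. By Newton's identities, the monic polynomial with the resulting roots has the form

$$
\gamma^n-\sum_{k=\ell+1}^na_k\gamma^{n-k},\qquad a_n<0. \tag{A1}
$$

The sign of $a_n$ follows because the roots come in nonreal pairs.

Set $a_k=0$ for $k\le\ell$. Choose signs $s_k$ such that $s_1\cdots s_k$ equals $1$ if $a_k\ge0$ and $-1$ otherwise. Connect neuron $k$ to neuron $k+1$ with weight $s_k$ for $k<n$, and to neuron $1$ with weight $s_k|a_k|$ for $k\le n$.

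This *module* obeys Dale's law, contains both neuron types and is strongly connected. Its loops are longer than $\ell$. Its characteristic polynomial is (A1), so its spectrum lies in $S$.

### C. A stable core

We next construct a stable network with row sum $\bar c$, obeying Dale's law and having no loop of length at most $\ell$.

*The case $\bar c=0$.* Arrange $\ell+1$ modules in a ring. Let one inhibitory neuron of each module project with weight $-\eta$ to every neuron of the next. For small $\eta>0$, the resulting matrix $\mathbf C'$ has its spectrum in $S$. All new loops go around the ring.

Let $\mathbf v$ equal $1$ on excitatory neurons and a sufficiently large constant on inhibitory neurons. Then $\mathbf C'\mathbf v<0$ componentwise. Add an excitatory neuron, the *root*, with no inputs and with output weights $-\mathbf C'\mathbf v$. This adds the eigenvalue $0$, with positive eigenvector $(1,\mathbf v)$. Diagonal conjugation gives the core.

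*The case $\bar c>0$.* Choose a positive $\gamma_*\in S$. By Lemma 1, add nonreal pairs from $S$ to $\{\bar c,\gamma_*\}$ so that the first $\ell$ power sums vanish. The monic polynomial with these roots again has the form (A1), with new $n$ and $a_k$.

Put $h_k=h$ for $\ell<k<n$ and $h_k=0$ otherwise, where $h$ is large. Take excitatory neurons $1,\dots,n-1$ and an inhibitory neuron $*$, with the following weights.

| Connection | Weight | Range |
|---|---|---|
| $k+1\to k$ | $1$ | $1\le k\le n-2$ |
| $1\to *$ | $1$ | |
| $1\to k$ | $h_k$ | $\ell<k<n$ |
| $*\to k-1$ | $a_k-h_k<0$ | $\ell<k\le n$ |

This network is strongly connected. All its loops pass through neuron $1$, which we call the root. They are longer than $\ell$, and those of length $k$ have total weight $a_k$. The network therefore has the prescribed spectrum.

Substitution shows that

$$
v_*=\frac1{\bar c},\qquad v_k=\frac{h_k}{\bar c}+\sum_{j>k}a_j\bar c^{\,k-1-j}
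$$

is an eigenvector for $\bar c$. Here we use $\sum_ja_j\bar c^{-j}=1$, which gives $v_k=\bar c^{\,k-1}$ for $k\le\ell$. The remaining entries are positive for large $h$. Diagonal conjugation gives the core.

*The case $\bar c<0$.* Apply the preceding construction to $-S$ and $-\bar c$, and negate the matrix.

### D. Strong connectivity and arbitrary size

Attach a chain of $\ell$ modules to the core. Each neuron of a new module receives input from one excitatory and one inhibitory neuron of the preceding block. For $\bar c=0$, the first such pair is taken from the ring. Choose the two nonzero weights so that the row sum is $\bar c$. The matrix is block triangular, so the network remains stable.

Connect an excitatory and an inhibitory neuron of the last module to the root, with small weights $\eta'$ and $-\eta'$. Row sums and stability are preserved, and the network becomes strongly connected. Every new loop visits the core and all $\ell$ attached modules, so it is longer than $\ell$.

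Finally, replace the last module by $M$ copies with identical inputs, and divide their output weights to the root by $M$. On vectors that agree across the copies, the new matrix acts as the old one. On vectors that are supported on the copies and sum to zero across them, it acts as $M-1$ isolated modules.

The transverse eigenvalues thus lie in a finite subset of $S$ that does not depend on $M$. Absolute row sums are unchanged. Each loop projects to a closed walk of the same length in the old network, so no short loop appears. This proves Theorem 2. ∎

## Appendix III: Master stability function for adaptive neurons

### A. Characteristic equation

On $(0,T)$ the periodic solution has $u=0$ and $w=w_0e^{-t/\tau_w}$, where $w_0=b/(1-q)$. With $J=I-w_0$,

$$
\dot V=F(V)+J+b\,\frac{1-e^{-t/\tau_w}}{1-q},\qquad V(0)=V_r. \tag{A2}
$$

The last term is nondecreasing from $0$ to $b$. It is smooth in $1/\tau_w\ge0$, with limit $bt/T$. Since $\ddot V\ge F'(V)\dot V$, the velocity stays positive once it is positive.

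Modify $F$ above $V_{th}+1$ to make it globally Lipschitz. Then $V(T)$ increases from $-\infty$ to $\infty$ as a function of $J$, with positive derivative. Exactly one $J$ gives $V(T)=V_{th}$. For this $J$, the time $T$ is the first threshold crossing, and the crossing is transversal. The solution depends smoothly on $1/\tau_w\ge0$.

At the first zero of $V$ we have $0<\dot V\le1+J+b$. By Eq. (7), it follows that $\dot V(0)=F(V_r)+J>0$. Hence $\dot V>0$ throughout the period, also for $\tau_w=\infty$.

A small additional current $\iota(t)$ changes the interspike interval by $-\int_0^TZ\iota\,dt$, where

$$
Z(t)=\frac{1}{\dot V(T)}\exp\int_t^TF'(V)\,dt'>0,\qquad \frac{d}{dt}(Z\dot V)=\frac{Zw}{\tau_w}. \tag{A3}
$$

Let $\delta_n$ be the shift of the $n$th spike. Let $\omega_n$ and $u_n$ be the deviations of $w$ and $u$ just after it. In the mode $\gamma$, the shifted volley contributes the current $-\gamma\delta_n\,\partial_t[1_{t>\tau}e^{-(t-\tau)/\tau_s}]$. Therefore

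$$
\begin{aligned}
\delta_{n+1}-\delta_n&=\omega_n\!\int_0^T\!Ze^{-t/\tau_w}dt-u_n\!\int_0^T\!Ze^{-t/\tau_s}dt+\kappa\gamma\delta_n,\\
\omega_{n+1}&=q\omega_n-\frac{qw_0}{\tau_w}(\delta_{n+1}-\delta_n),\\
u_{n+1}&=\sigma u_n+\tau_s^{-1}e^{-(T-\tau)/\tau_s}\gamma\delta_n,
\end{aligned}
$$

where

$$
\kappa=Z(\tau)-\frac1{\tau_s}\int_\tau^TZe^{-(t-\tau)/\tau_s}dt. \tag{A4}
$$

For $\kappa\ne0$, the characteristic equation of this recursion is Eq. (8), with

$$
\nu=q\Big(1-\int_0^T\frac{Zw}{\tau_w}dt\Big)=qZ(0)\dot V(0),\qquad
\sigma'=\sigma+\frac{e^{-(T-\tau)/\tau_s}}{\kappa\tau_s}\int_0^TZe^{-t/\tau_s}dt. \tag{A5}
$$

Thus $0<\nu\le q$, and $0<\nu_\infty<1$ when $b>0$. Condition (H2) holds whenever $\kappa\ne0$ and $|\sigma'|<1$.

As $\tau_s\to0$,

$$
\kappa=\tau_sZ(\tau)\big(e^{V(\tau)}-1\big)+O(\tau_s^2),
$$

uniformly for large $\tau_w$. In cases (a) and (c) of Theorem 3, we therefore have $\kappa\neq0$ and $\sigma,\sigma'\to0$.

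### B. Neurons without adaptation

For $b=0$ we have $\nu=q$, and

$$
\frac1{\kappa R(\mu)}=\frac{c}{\mu-1}+\frac{1-c}{\mu-\sigma},\qquad c=\frac{1-\sigma'}{1-\sigma}\to1.
$$

For $|\mu|=1$ and $\mu\ne1$, the real part is $-c/2+O(|1-c|)<0$. Hence $\operatorname{Re}(\kappa\gamma)\le0$ on $\partial S$. Since $S$ is bounded and open, $-\kappa\gamma$ is a certificate. This proves Theorem 3(a). ∎

### C. The explicit networks

For the parameters of Theorem 3(b), we have $q=e^{-1/2}$ and $3.85<w<6.36$. By Eqs. (A3) and (A5) and the Cauchy–Schwarz inequality,

$$
\ln\frac q\nu=\int_0^T\frac{w\,dt}{\tau_w\dot V}\ge0.385\,\frac{T^2}{V_{th}-V_r}>0.96.
$$

Thus $\nu<1/4$.

Next, $J<0$. Otherwise the period would be at most

$$
\int_{-5}^5\frac{dV}{F(V)}\le\ln5+1+\frac{\pi}{\sqrt2}<5.
$$

Here we used $F\ge|V|$ on $[-5,-1]$, $F\ge1$ on $[-1,0]$, and $F\ge1+V^2/2$ for $V\ge0$.

As long as $t\le1$ and $V\le-1$, Eq. (A2) gives $\dot V\le1.01-V$, and hence $V\le1.01-6.01e^{-t}<-1.1$. It follows that $V<-1$ on $[0,1]$, so $\dot Z/Z=1-e^V>0.63$ there. With $k=1/0.3-0.63$, Eq. (A4) yields

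$$
\kappa\le Z(\tau)\Big(1-\frac{1-e^{-0.7k}}{0.3k}\Big)<-0.04\,Z(0).
$$

Also $Z(t)\le Z(0)e^t$ for all $t$, so Eq. (A5) gives $\sigma,|\sigma'|<10^{-5}$.

For the multiplier near $1$, expansion of Eq. (8) gives

$$
\ln\mu=z+\Theta z^2+O(z^3),\qquad z=\frac{(1-q)(1-\sigma')}{(1-\nu)(1-\sigma)}\,\kappa\gamma,
$$

where

$$
\Theta=\frac1{1-q}-\frac1{1-\nu}+\frac1{1-\sigma'}-\frac1{1-\sigma}-\frac12>0.7.
$$

The other multipliers stay near $\nu$ and $\sigma$. Thus $S$ contains all sufficiently small nonzero imaginary numbers and all sufficiently small positive numbers.

Put $x=1/(n-1)$. The eigenvalues of $\mathbf C_n$ are $0$, $\alpha-\beta$, and the two roots of

$$
\gamma^2+(\alpha-\beta)x\gamma+\alpha\beta(1-x^2)=0,
$$

each with multiplicity $n-1$. Fix a small $\alpha>0$. For $\beta=\alpha$ and $0\le x\le1/2$, these roots fill two compact imaginary segments in $S$. They remain in a compact subset of $S$ when $\beta$ is decreased slightly, and then $\alpha-\beta\in S$ as well. This proves Theorem 3(b). ∎

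### D. The stability region for slow adaptation

In the limit of Theorem 3(c), put

$$
\epsilon=1-q\sim\frac{T}{\tau_w},\qquad D=\frac1{1-\nu_\infty}>1,\qquad R_0(\mu)=\frac{(\mu-\nu)(\mu-\sigma)}{\mu-\sigma'}.
$$

Multiply $\gamma$ by the real factor $\kappa(1-\epsilon/2)/R_0(1)$, which does not change $L$. For fixed $d\ge1$, define in the rescaled plane

$$
\zeta=1+\frac{\gamma-1}{d},\qquad X+iY=\frac{1+\zeta}{1-\zeta},\qquad\delta=\frac{2\sqrt{D\epsilon}}{d}.
$$

The origin $\gamma=0$ corresponds to $\zeta_0=1-1/d$, or to $(X,Y)=(X_0,0)$ with $X_0=2d-1$.

**Lemma 2.** *(a) If $1\le d<D$, there are $r=1+O(\epsilon)$ and $\delta'\sim\delta$ such that $S$ contains the arc $\zeta=re^{i\phi}$, $\delta'<|\phi|\le\pi$.*

*(b) If $d>D$, there is a constant $c>0$ such that $c\le X\le X_0$ and $|1-\zeta|\ge(1-o(1))\delta$ on $\partial S$.*

*Proof.* Setting $\mu=e^{i\theta}$ in Eq. (8) shows that $\partial S$ lies on the curve

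$$
\gamma(\theta)=\frac{1+E}{1-i\chi},\qquad E=\frac{R_0(e^{i\theta})}{R_0(1)}-1,\qquad\chi=\frac{\epsilon}{2-\epsilon}\cot\frac\theta2,
$$

with $\gamma(0)=0$. Let $y=2-2\cos\theta$, so that $\chi^2=\epsilon^2(4/y-1)/(2-\epsilon)^2$. As a function of $\mu$, $E$ converges uniformly to $D(\mu-1)$ on a fixed annulus around the unit circle. Consequently

$$
|E|^2=y(D^2+o(1)),\quad \operatorname{Re}E=-y\big(\tfrac D2+o(1)\big),\quad \chi\operatorname{Im}E=\epsilon\big(1-\tfrac y4\big)(D+o(1)).
$$

The $o(1)$ terms tend to zero in $C^1[0,4]$. Indeed, they extend to analytic functions of $\mu$ that are invariant under $\mu\to1/\mu$. They are therefore analytic in $y$ on a fixed neighborhood of $[0,4]$, and Cauchy's estimates apply.

On the curve, direct calculation gives

$$
d^2(1+\chi^2)|1-\zeta|^2=|E|^2+2\chi\operatorname{Im}E+\chi^2, \tag{A6}
$$

$$
d^2(1+\chi^2)(1-|\zeta|^2)=-(|E|^2+2d\operatorname{Re}E)+2(d-1)\chi\operatorname{Im}E+(2d-1)\chi^2. \tag{A7}
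$$

The first term on the right of Eq. (A7) is $y[D(d-D)+o(1)]$. At $y_0=\epsilon/D$, these formulas give $|1-\zeta|\sim\delta$ and $|\zeta|=1+O(\epsilon)$.

(a) Let $r=|\zeta(y_0)|$. The curve meets the circle $|\zeta|=r$ where the right side of Eq. (A7), minus $d^2(1-r^2)(1+\chi^2)$, vanishes. This difference is strictly decreasing in $y$. Its first term has derivative bounded above by a negative constant, its second has derivative $O(\epsilon)$, and the decreasing function $\chi^2$ has a positive coefficient. The only intersections are therefore the two conjugate points with $y=y_0$.

The open arc between these points through $\zeta=-r$ avoids $\partial S$. It remains to check that $\zeta=-r$ belongs to $S$. There $\gamma\to1-2d<0$, and the three multipliers tend to $0$, $1-2d/D\in(-1,1)$ and $1$. The last one lies in $(q,1)$, because $R_0(\mu)(\mu-1)/(\mu-q)$ takes every negative value on that interval.

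(b) The quantity $X=(1-|\zeta|^2)/|1-\zeta|^2$ is the quotient of (A7) by (A6). The three terms in (A6) are nonnegative. Thus $X$ is a weighted mean of $(d-D)/D+o(1)$, $d-1$ and $2d-1$, which gives the bounds on $X$.

At a point of the curve minimizing $|1-\zeta|$, Eq. (A6) forces $\chi\to0$ and $y\to0$. At that point,

$$
d^2|1-\zeta|^2=(1+o(1))\big(D^2y+2D\epsilon+\epsilon^2/y\big)\ge(1+o(1))\,4D\epsilon.\qquad∎
$$

### E. Lower bound on the critical loop length

Fix $1\le d<D$. We use Szegő quadrature [20] on the circle of Lemma 2(a). For $n\ge2$, put

$$
z=\frac\zeta r,\qquad z_0=\frac{\zeta_0}r,\qquad M(z)=z^{n-1}\frac{z-z_0}{1-z_0z}.
$$

On the unit circle, $|M|=1$ and $zM'/M=|M'|=n+O(1)$. Also $M(1)=1$. The $n$ solutions $z_j$ of $M=-1$ therefore lie on the circle and satisfy $|\arg z_j|\ge\pi/(n+O(1))$.

For a polynomial $p$ of degree less than $n$, the residues of

$$
\frac{(1-z_0^2)\,p(z)}{(z-z_0)(1-z_0z)(1+M(z))}
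$$

sum to zero, because the denominator is a polynomial of degree $n+1$. This gives

$$
p(z_0)=\sum_{j=1}^n\frac{1-z_0^2}{|M'(z_j)|\,|z_j-z_0|^2}\,p(z_j).
$$

All weights are positive. For some $n=(1-o(1))\pi/\delta$, all nodes correspond to points of $S$, while $z_0$ corresponds to $\gamma=0$. No certificate of degree less than $n$ can then exist. Letting $d\uparrow D$, we obtain

$$
\liminf L\sqrt\epsilon\ge\frac\pi2\sqrt D. \tag{A8}
$$

### F. Upper bound on the critical loop length

Fix $d>D$ and $\eta>0$. Set $n=\lceil(1+2\eta)\pi/\delta\rceil$ and $\lambda=2-2\cos(\pi/n)$, and define

$$
v=\frac{-\zeta}{(1-\zeta)^2}=\frac{1-(X+iY)^2}{4},\qquad
\tilde v=\frac{v}{1-\lambda v}=\frac{-\zeta}{\zeta^2-2\zeta\cos(\pi/n)+1}.
$$

Then $\psi=(1+\zeta^n)\tilde v$ is a real polynomial of degree $n-1$, and $\psi(\zeta_0)\le0$. Its real part on the unit circle is a classical extremal polynomial of Fejér type. We show that $\operatorname{Re}\psi\ge\psi(\zeta_0)$ on $\partial S$. Constants below may depend on $d$, $D$ and $\eta$.

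*Points near $\zeta=1$.* Put $s=|1-\zeta|$. By Lemma 2(b), $\lambda|v|\le(1+\eta)^{-2}$ and $|\zeta|^2\le1-cs^2$ on $\partial S$. For small $s$, $X$ is bounded and $|Y|$ is of order $1/s$. Thus $\operatorname{Re}v$ is positive and of order $s^{-2}$, while $\operatorname{Im}v=O(1/s)$. The same holds for

$$
\tilde v=\frac{v-\lambda|v|^2}{|1-\lambda v|^2}.
$$

It follows that $|\tilde v|-\operatorname{Re}\tilde v=O(1)$. Therefore

$$
\operatorname{Re}\psi\ge|\tilde v|(1-|\zeta|^n)-O(1)\ge c'\min(s^{-2},n)-O(1)
$$

with $c'>0$. For a sufficiently small fixed $s_0$ and all large $n$, this is positive whenever $s\le s_0$.

*The remaining points.* The points with $s\ge s_0$ lie in a fixed rectangle $c\le X\le X_0$, $|Y|\le Y_0$. This rectangle corresponds to a compact subset of the open unit disc. On it,

$$
\operatorname{Re}v-v(\zeta_0)=\frac{X_0^2-X^2+Y^2}{4}\ge\frac{X_0-X+Y^2}{4}.
$$

The function $\operatorname{Re}(\psi-v)$ is even in $Y$ and tends to zero in $C^2$ on the rectangle. Its difference from its value at $(X_0,0)$ is therefore $o(1)(X_0-X+Y^2)$. Hence $\operatorname{Re}\psi\ge\psi(\zeta_0)$ here as well.

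By the strong minimum principle, $\psi-\psi(\zeta_0)$, written as a polynomial in $\gamma$, is a certificate. Thus $L\le n-1$. Letting $\eta\downarrow0$ and $d\downarrow D$ gives

$$
\limsup L\sqrt\epsilon\le\frac\pi2\sqrt D.
$$

Together with Eq. (A8), this proves Theorem 3(c). ∎
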